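\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Critical spacings of binary segmentation]{The six critical spacings of binary segmentation with functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given the finite sequence of mean curves through which a functional time series passes, how close together may its change points be if standard binary segmentation is to recover them? We answer this for every such sequence, with consistency required uniformly over nearby means. The critical spacing is always one of $\log\log n$, $n^{1/3}$, $n^{1/2}$, $n^{2/3}$, $n^{3/4}$ and $n^{5/6}$. All six occur, and an explicit condition on the distances between the curves decides which applies. Above the critical spacing we obtain sharp localization rates, and below it no threshold gives consistency, even one chosen with knowledge of the truth. The errors form a linear process in a separable Hilbert space.
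\end{abstract}
\maketitle

\section{Introduction}

A functional time series is a sequence of random curves, or more generally of random elements of a Hilbert space; see \cite{bosq} and \cite{HK}. When the mean curve of such a series changes at several unknown times, a common way to estimate these times is to take a procedure designed for one change, such as those of \cite{berkes} or \cite{aue}, cut the sample where it indicates, and start again on both pieces.

This is binary segmentation, whose theory goes back to \cite{vost}. For scalar data whose change points are a fixed fraction of the sample size $n$ apart, \cite{bai} showed that it locates them with error $O_P(1)$. Smaller spacings $\delta_n\asymp n^{\theta}$ were first treated by \cite{venk}. Theorem 3.1 of \cite{fryz} asserts consistency for scalar Gaussian data when $\theta>3/4$, with error of order $(n/\delta_n)^2\log n$, and \cite{cai} obtain the same rate for a bootstrap calibrated version under conditions that require $\theta>9/10$. For Hilbert space valued data, \cite{RZ} establish consistency when $\theta>7/8$, and their theory is used in \cite{bastian}. Such polynomial requirements are a main motive for procedures that search many sub-intervals, among them those of \cite{fryz} and \cite{WYR} for scalars, and \cite{padilla} and \cite{kutta} for functions.

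These spacing conditions take account of the means only through bounds on their sizes and jumps. Yet the analysis of \cite{RZ} rests on a geometric fact, that the norm of the noiseless CUSUM process peaks at a change point, and how sharply it peaks depends on how the curves are situated relative to each other. We therefore ask what spacing binary segmentation needs for a \emph{given} sequence of mean curves. We have not seen this question considered, even for scalars.

The answer is a complete classification into six types. If the curves are distinct, spacing of larger order than $n^{2/3}$ always suffices. If in addition they avoid a configuration that we call a tie, then spacing of larger order than $\log\log n$ suffices, and the unmodified algorithm attains the optimal error $O_P(1)$. Ties come in three orders, with critical spacings $n^{1/3}$, $n^{1/2}$ and $n^{2/3}$. The exponents $3/4$ and $5/6$ arise only when the series returns to an earlier mean. For example, with three distinct curves the critical spacing is $n^{2/3}$ if the two jumps have the same norm, and $\log\log n$ if they do not. As the question is about a given sequence, the number of changes is fixed throughout, whereas \cite{fryz} and \cite{RZ} let it grow.

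Section \ref{main} defines the types and states matching consistency and inconsistency theorems. These are proved in Sections \ref{sec-upper} and \ref{sec-lower}.

\section{Problem Statement and Main Results}\label{main}

Let $\cH$ be a real separable Hilbert space, for instance $L^2[0,1]$, and fix $m\ge1$. We observe
\begin{equation}\label{model}
X_i=\nu_j+\varepsilon_i,\qquad v_j<i\le v_{j+1},\quad 0\le j\le m,
\end{equation}
where $0=v_0<v_1<\dots<v_{m+1}=n$ and $\nu_j\in\cH$. The integer interval $(v_j,v_{j+1}]$ is \emph{regime} $j$, and $L_j$ is its length. A \emph{pattern} is a vector $\mu=(\mu_0,\dots,\mu_m)\in\cH^{m+1}$ whose consecutive entries differ. For $r>0$ and an integer $\delta\ge1$, let $\cM_n(\mu,r,\delta)$ be the class of models \eqref{model} with
\[
\max_j\|\nu_j-\mu_j\|\le r,\qquad \min_jL_j\ge\delta .
\]
We always take $r$ below a quarter of the smallest nonzero distance between entries of $\mu$.

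Write $\bar X_I$ for the average of the observations in an interval $I$. The CUSUM process of the sub-sample $(l,u]$ and its maximal norm are
\[
\cS_{l,u}^k=\sqrt{\frac{(k-l)(u-k)}{u-l}}\,\bigl(\bar X_{(l,k]}-\bar X_{(k,u]}\bigr),
\qquad \cS_{l,u}=\max_{l<k<u}\|\cS_{l,u}^k\|.
\]
Given a threshold $\xi>0$, the procedure BINSEG$(l,u,\xi)$ stops if $u-l\le1$ or $\cS_{l,u}\le\xi$. Otherwise it records a maximizer $k$, selected by any fixed rule, as a \emph{cut}, and calls BINSEG$(l,k,\xi)$ and BINSEG$(k,u,\xi)$. The cuts made by BINSEG$(0,n,\xi)$ are denoted $\hat v_1<\dots<\hat v_{\hat m}$, and $\hat v_0=0$, $\hat v_{\hat m+1}=n$.

\begin{assumption}\label{err}
The errors are $\varepsilon_i=\sum_{j\ge0}h_j(w_{i-j})$, where the $w_i$, $i\in\mathbb Z$, are independent and identically distributed in $\cH$ with $\mathbb Ew_0=0$ and $\mathbb E\|w_0\|^2<\infty$, and the $h_j$ are bounded linear operators with $\sum_jj\|h_j\|_{\mathcal L}<\infty$. With $h=\sum_jh_j$, the element $h(w_0)$ is not almost surely zero.
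\end{assumption}

The last condition says that the long-run variance $\sigma^2(e)=\mathbb E\ip{h(w_0)}{e}^2$ is positive in some direction $e$. It is needed only for the lower bounds.

To define the types, attach weights $\lambda_0,\dots,\lambda_m\in[0,\infty]$ to the entries of $\mu$, at most one of them infinite. They represent relative lengths of the regimes. For $1\le s\le m$ put $A_s=\sum_{i<s}\lambda_i$ and $B_s=\sum_{i\ge s}\lambda_i$. If both are positive, let
\[
a_s=\frac1{A_s}\sum_{i<s}\lambda_i\mu_i,\qquad b_s=\frac1{B_s}\sum_{i\ge s}\lambda_i\mu_i,\qquad
G_s=\frac{\|a_s-b_s\|^2}{1/A_s+1/B_s},
\]
where an average involving $\lambda_i=\infty$ equals $\mu_i$. Otherwise let $G_s=0$. Thus $G_s$ is the squared norm of the noiseless CUSUM at the $s$th change point.

\begin{definition}
A pattern with distinct entries has a \emph{tie} at $j\in\{1,\dots,m-1\}$ if there are weights for which
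\[
\lambda_j=0,\qquad G_j=\max_sG_s>0,\qquad \|\mu_j-a_j\|=\|\mu_j-b_j\|.
\]
The \emph{order} of this tie is the number, $0$, $1$ or $2$, of the following inequalities that hold:
\begin{equation}\label{order}
\|\mu_{j-1}-a_j\|\le\|\mu_{j-1}-b_j\|,\qquad \|\mu_{j+1}-b_j\|\le\|\mu_{j+1}-a_j\|.
\end{equation}
A pattern has a \emph{triple} if $\mu_p=\mu_j=\mu_q$ for some $p<j<q$. When $\dim\cH=1$, we also require of a triple that $\mu_j$ lie between $\mu_{j-1}$ and $\mu_{j+1}$.
\end{definition}

Every pattern belongs to exactly one row of the following table. The row defines its type, its critical spacing $\kappa_n$ and, for a given spacing $\delta_n$, two quantities $f_n$ and $D_n$.

\begin{center}
\medskip
\begin{tabular}{clccc}
\toprule
Type & Condition & $\kappa_n$ & $f_n$ & $D_n$\\
\midrule
I & distinct entries, no tie & $\log\log n$ & $1$ & $\sqrt{\delta_n}$\\
II & distinct entries, highest order of a tie is $0$ & $n^{1/3}$ & $1$ & $\sqrt{\delta_n}$\\
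III & distinct entries, highest order of a tie is $1$ & $n^{1/2}$ & $n/\delta_n$ & $\sqrt{\delta_n}$\\
IV & distinct entries, highest order of a tie is $2$ & $n^{2/3}$ & $(n/\delta_n)^2$ & $\sqrt{\delta_n}$\\
V & a repeated entry, but no triple & $n^{3/4}$ & $(n/\delta_n)^2$ & $\delta_n/\sqrt n$\\
VI & a triple & $n^{5/6}$ & $(n/\delta_n)^4$ & $\delta_n/\sqrt n$\\
\bottomrule
\end{tabular}
\medskip
\end{center}

\begin{theorem}\label{upper}
Let Assumption \ref{err} hold. For every pattern $\mu$ there is an $r>0$ with the following property. If $\delta_n/\kappa_n\to\infty$, then there are thresholds satisfying
\begin{equation}\label{thr}
(f_n+\log\log n)/\xi_n^2\to0,\qquad \xi_n/D_n\to0,
\end{equation}
and for all such thresholds and every sequence $M_n\to\infty$,
\[
\inf_{\cM_n(\mu,r,\delta_n)}\Pr\Bigl(\hat m=m,\ \max_j|\hat v_j-v_j|\le M_nf_n\Bigr)\to1 .
\]
\end{theorem}

For the converse, let $\cB_n(x)$ be the event that \emph{there exists} a threshold for which $\hat m=m$ and $\max_j|\hat v_j-v_j|\le x$. Bounds on its probability apply to every data-driven choice of $\xi$.

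\begin{theorem}\label{lower}
Let Assumption \ref{err} hold, let $\mu$ be a pattern, and let $r>0$. In each case below there is a sequence of models, belonging to $\cM_n(\mu,r,\delta_n)$ for large $n$, with the stated property.
\begin{enumerate}
\item[(a)] If $\mu$ is of type II--VI and $\delta_n=O(\kappa_n)$, then $\limsup\Pr(\cB_n(\delta_n/4))<1$.
\item[(b)] If $\mu$ is of type I, $\delta_n=o(\kappa_n)$ and $\mathbb E\|w_0\|^3<\infty$, then $\Pr(\cB_n(\delta_n/4))\to0$.
\item[(c)] If $\mu$ is of type III--VI, $\delta_n/\kappa_n\to\infty$ and $\delta_n=o(n)$, then $\limsup\Pr(\cB_n(xf_n))<1$ for every $x>0$.
\end{enumerate}
\end{theorem}

Hence both $\kappa_n$ and the rate $f_n$ are sharp, with no logarithmic gap. The statements concern a small neighborhood of $\mu$, and we do not claim that the lower bounds can always be realized with $\nu=\mu$ exactly. Two consequences deserve mention. For all distinct means, the single threshold $\xi_n=n^{1/3}$ is consistent whenever $\delta_n/n^{2/3}\to\infty$. Also, for fixed $m$ the exponent $3/4$ in Theorem 3.1 of \cite{fryz} is sufficient for types I--V, but type VI shows that this theorem cannot hold as stated for $\theta\in(3/4,5/6]$.

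Informally, a cut assigns the observations near it to the side whose average is closer, and a tie is a short regime that prefers neither side. If its length is $L$, the cut is pushed out of it by a drift of only $L/n$ per observation. The noise prevails up to $L\asymp n^{2/3}$, where it outweighs $n^{1/3}$ observations from the neighboring regimes. This explains type II. In the higher types the neighbors hold the cut next to the undecided regime, and it strays into that regime by $f_n$ observations. These cause an extra cut unless $\xi^2\gtrsim f_n$, while a true change is missed unless $\xi\lesssim D_n$. The two requirements meet at $\delta_n\asymp\kappa_n$.

\begin{remark}[All types occur]
The following scalar patterns, multiplied by any nonzero curve, have types I to VI in turn:
\[
(0,1,3),\quad(0,11,10,5,20),\quad(0,2,1,4),\quad(0,1,2),\quad(0,1,0),\quad(0,1,0,-1,0).
\]
On a line a tie requires $a_j+b_j=2\mu_j$, which settles all but the second at once. In the second, it excludes $j=1,3$. At $j=2$, every tie with $a_2<b_2$ has order $0$, and $\lambda=(1,0,0,0,1)$ gives one. If $a_2>b_2$, then $9\le b_2<10$, so that $\pi=\lambda_4/B_2\in[4/15,1/3)$. Then $G_2\le4B_2<81\pi(1-\pi)B_2\le G_4$, and there is no tie.
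\end{remark}

\begin{remark}[Neither ties nor their absence is exceptional]\label{open}
By the two theorems, the patterns of type I form an open set. For every $m$ it contains $(3^j\phi)_{0\le j\le m}$, $\phi\ne0$, for which $\mu_j$ is always strictly closer to $a_j$ than to $b_j$. On the other hand, give five orthonormal curves the weights $(t,1,0,1,1/2)$. At $t=1/2$ we have $G_2=G_3=5/6$ and $G_1=G_4=17/30$, both inequalities \eqref{order} are strict for $j=2$, and $\|\mu_2-a_2\|-\|\mu_2-b_2\|$ changes sign as a function of $t$. This tie survives small perturbations, by the intermediate value theorem. So every pattern of distinct curves, five consecutive ones of which are nearly orthonormal, has type IV.
\end{remark}

\begin{remark}[The role of the function space]
The pattern $(0,1,0,1,0)$ has type V for scalar data, but $(0,\phi,0,\phi,0)$ has type VI when $\dim\cH\ge2$. The choice of norm matters as well. Suppose that $m\ge2$ and that the curves are affinely independent. Up to translation, a bounded invertible operator $U$ carries them to any other affinely independent pattern. Some such patterns have type I, by Remark \ref{open}, and a regular simplex has type IV. Thus, for the same data, the critical spacing is $\log\log n$ under one equivalent norm $\|U\cdot\|$ and $n^{2/3}$ under another. These norms depend on $\mu$.
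\end{remark}

\section{Proof of Theorem \ref{upper}}\label{sec-upper}

We drop the subscript $n$ from $\delta$, $f$ and $D$, and write $c$ and $C$ for positive constants that may change from line to line. Define $E_k$, $k\in\mathbb Z$, by $E_0=0$ and $E_k-E_{k-1}=\varepsilon_k$. Let $\Theta_{l,u}^k$ and $\Theta_{l,u}$ be the versions of $\cS_{l,u}^k$ and $\cS_{l,u}$ computed from the noiseless sequence $(\mathbb EX_i)$.

\begin{lemma}\label{noise}
Uniformly in $v\in\mathbb Z$ and $N\ge1$,
\begin{align*}
Z(v,N)&:=\sup_k\frac{\sqrt N\,\|E_k-E_v\|}{\max(|k-v|,N)}=O_P(1),\\
Y(v,n)&:=\max_{0<|k-v|\le n}\frac{\|E_k-E_v\|}{\sqrt{|k-v|}}=O_P\bigl(\sqrt{\log\log n}\bigr).
\end{align*}
\end{lemma}

\begin{proof}
By stationarity take $v=0$. The Beveridge--Nelson decomposition \citep{PS} reads
\begin{equation}\label{BN}
\varepsilon_i=h(w_i)+\zeta_{i-1}-\zeta_i,\qquad \zeta_i=\sum_{j\ge0}\sum_{t>j}h_t(w_{i-j}).
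\end{equation}
The sequence $(\zeta_i)$ is stationary and square integrable, so $\|\zeta_k\|=o(\sqrt{|k|})$ almost surely by the Borel--Cantelli lemma. Its contributions to $Z$ and $Y$ are therefore bounded by one finite random variable. For the partial sums of the $h(w_i)$, Doob's inequality bounds the second moment of the supremum in $Z$ by $C$ over $|k|\le N$, and by $C2^{-t}$ over $2^{t-1}N<|k|\le2^tN$. Summing over $t\ge1$ gives the first claim. The second follows from the bounded law of the iterated logarithm: the $k$th partial sum of centered, square integrable, independent and identically distributed elements of $\cH$ is almost surely $O(\sqrt{k\log\log k})$ \citep[Chapter 8]{LT}.
\end{proof}

When $k$ is a maximizer on $(l,u]$ and $\cS_{l,u}>0$, we use the notation
\begin{gather*}
\hat a=\bar X_{(l,k]},\qquad \hat b=\bar X_{(k,u]},\qquad g=\|\hat b-\hat a\|,\qquad
\hat z=\frac{\hat a+\hat b}2,\qquad \hat e=\frac{\hat b-\hat a}g,\\
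T=\min(k-l,u-k),\qquad Q(I)=\sum_{i\in I}\ip{X_i-\hat z}{\hat e}.
\end{gather*}
Then, for every $x\in\cH$,
\begin{equation}\label{basic}
g^2T/2\le\cS_{l,u}^2\le g^2T,\qquad \|x-\hat a\|^2-\|x-\hat b\|^2=2g\ip{x-\hat z}{\hat e}.
\end{equation}
Part (b) of the next lemma is the exchange criterion of \cite{hartigan} for $k$-means clustering, applied to a block of observations; see also \cite{TV}. It takes the place of the estimates on the shape of the noiseless CUSUM in \cite{venk}, \cite{CF} and \cite{RZ}.

\begin{lemma}\label{det}
The following hold for arbitrary $X_{l+1},\dots,X_u\in\cH$.
\begin{enumerate}
\item[(a)] If an interval $I$ lies within the first $t$ or the last $t$ indices of $(l,u]$, then
\[
|I|\,\|\bar X_I-\bar X_{(l,u]}\|\le2\cS_{l,u}\sqrt t .
\]
\item[(b)] Let $k$ be a maximizer and $\cS_{l,u}>0$. If $I=(k,k+d]\subset(l,u]$, then
\[
2g\ip{\bar X_I-\hat z}{\hat e}\ge\frac{d\,\|\bar X_I-\hat a\|^2}{k-l+d}+\frac{d\,\|\bar X_I-\hat b\|^2}{u-k+d}.
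\]
If $I=(k-d,k]\subset(l,u]$, the same holds with $-\hat e$ in place of $\hat e$. In particular,
\begin{equation}\label{sign}
Q((k',k])\le0\le Q((k,k''])\qquad\text{for }l\le k'\le k\le k''\le u.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By the definition of the CUSUM, $\|\sum_{l<i\le s}(X_i-\bar X_{(l,u]})\|\le\cS_{l,u}\sqrt{\min(s-l,u-s)}$. Using this at both ends of $I$ gives (a).

For (b), put $A=k-l$, $B=u-k$ and $x=\bar X_I$. The quantity $\|\cS_{l,u}^k\|^2$ is the total sum of squares minus the sum of squares within the two groups, so $k$ minimizes the latter. If $d<B$, moving $I$ to the left group changes it by
\[
\frac{Ad}{A+d}\|x-\hat a\|^2-\frac{Bd}{B-d}\|x-\hat b\|^2\ge0 .
\]
Hence $\bigl(1-\frac d{A+d}\bigr)\|x-\hat a\|^2\ge\bigl(1+\frac d{B+d}\bigr)\|x-\hat b\|^2$. This also holds if $d=B$, since then $x=\hat b$. Now use \eqref{basic}. The other case is symmetric.
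\end{proof}

The main work is the following deterministic statement about one step of the algorithm.

\begin{lemma}\label{step}
For every pattern $\mu$ there is a $\gamma\in(0,1/2)$ with the following property. Consider a model in $\cM_n(\mu,\gamma,\delta)$ and positive numbers $F,\xi$ with $1\le F\le\gamma\xi^2$ and $\xi\le\gamma D$. Suppose that for all $v\in\{v_0,\dots,v_{m+1}\}$ and $0\le s,t\le n$,
\begin{align}
\|E_t-E_s\|&\le\gamma\xi\sqrt{|t-s|}\quad\text{if }|s-v|\le F,\label{E1}\\
\|E_t-E_v\|&\le\gamma f^{-1/2}\max(|t-v|,F),\label{E2}\\
\|E_t-E_v\|&\le\gamma\sqrt{\delta/n}\,\max\bigl(|t-v|,\sqrt{n\delta}\bigr)\quad\text{if $\mu$ has type II}.\label{E3}
\end{align}
Let $(l,u]$ be a sub-sample with $|l-v_p|\le F$ and $|u-v_{q+1}|\le F$, where $p\le q$. If $p=q$, then $\cS_{l,u}\le\xi$. If $p<q$, then $\cS_{l,u}>\xi$, and every maximizer is within $F$ of one of $v_{p+1},\dots,v_q$.
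\end{lemma}

\begin{proof}
Suppose not, and take a sequence of counterexamples with $\gamma\to0$. All limits refer to this sequence, and we pass to subsequences freely, so that indices of regimes may be taken constant. We have $\nu\to\mu$ and $F\le\gamma^3D^2\le\gamma^3\delta$. By \eqref{E1},
\begin{equation}\label{close}
\max_{l<t<u}\|\cS_{l,u}^t-\Theta_{l,u}^t\|\le2\gamma\xi .
\end{equation}
The coefficients of a CUSUM have sum zero and sum of squares one. If $p=q$, it follows that $\Theta_{l,u}^2\le\sum_{l<i\le u}\|\mathbb EX_i-\nu_p\|^2\le CF=o(\xi^2)$, so eventually $\cS_{l,u}\le\xi$. We may therefore assume $p<q$.

\medskip\noindent\emph{Step 1: detection.}
Let $\bar\nu$ be the average of the means over $(l,u]$. Each of the regimes $p,\dots,q$ has at least $\delta/2$ indices in $(l,u]$. Regime $p$ has that many among the first $\delta$ indices, and regime $q$ among the last $\delta$. Lemma \ref{det}(a) for the noiseless sequence gives
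\[
\max_{p\le i\le q}\|\nu_i-\bar\nu\|\le\frac{4\Theta_{l,u}\sqrt n}{\delta},\qquad
\max_{i\in\{p,q\}}\|\nu_i-\bar\nu\|\le\frac{4\Theta_{l,u}}{\sqrt\delta}.
\]
Since $\mu_p\ne\mu_{p+1}$ always, and $\mu_p\ne\mu_q$ in types I--IV, we obtain $\Theta_{l,u}\ge cD$. Hence $\xi=o(\Theta_{l,u})$ and $\cS_{l,u}=(1+o(1))\Theta_{l,u}>\xi$.

There must then be a maximizer $k$ farther than $F$ from each of $v_{p+1},\dots,v_q$. By \eqref{E1} and \eqref{basic}, $\hat a$ and $\hat b$ differ from their noiseless versions by at most $\gamma\xi/\sqrt T=o(g)$. Thus $g=O(1)$, so $T\ge cD^2$ and $F=o(T)$. Consequently $v_j+F<k<v_{j+1}-F$ for some $p\le j\le q$.

\medskip\noindent\emph{Step 2: the regime containing the cut.}
Let $I_1$ and $I_2$ be the parts of regime $j$ in $(l,k]$ and in $(k,u]$. Their lengths satisfy $d_1,d_2>F$ and $d_1+d_2\ge L_j/2$. Put $d=\min(d_1,d_2)$ and $\tau=\max_{t=1,2}\|\bar X_{I_t}-\nu_j\|$. By \eqref{E2} and \eqref{E1},
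\begin{equation}\label{tau}
\tau\le3\gamma f^{-1/2},\qquad \tau\le\gamma\xi/\sqrt d .
\end{equation}
By \eqref{sign}, $\ip{\bar X_{I_1}-\hat z}{\hat e}\le0\le\ip{\bar X_{I_2}-\hat z}{\hat e}$, and so
\begin{equation}\label{bis}
|\ip{\nu_j-\hat z}{\hat e}|\le\tau,\qquad |\ip{\bar X_{I_t}-\hat z}{\hat e}|\le2\tau\quad(t=1,2).
\end{equation}
Let $x$ be the average over the longer of $I_1$ and $I_2$, which has length $d'\ge L_j/4$, and let $R=\max(\|x-\hat a\|,\|x-\hat b\|)$. Note that $R\ge g/2$. By \eqref{basic} and \eqref{bis}, both $\|x-\hat a\|^2$ and $\|x-\hat b\|^2$ are at least $R^2-4g\tau$. Lemma \ref{det}(b) now gives $d'R^2/(T+d')\le8g\tau\le16R\tau$, whence
\begin{equation}\label{key}
\min(1,L_j/T)\,R\le C\tau .
\end{equation}
It follows that $d=o(T)$. Indeed, if $d\ge cT$ along a subsequence, then \eqref{key} and \eqref{tau} would give $g\le C\tau=o(g)$.

Some regime $i\le j$ holds at least $T/(m+1)$ of the first $T$ indices of $(l,u]$, and some regime $i'\ge j$ holds at least as many of the last $T$. Since $d=o(T)$, we have $i\ne i'$. If $L_j=o(T)$, then even $i<j<i'$. By Lemma \ref{det}(a),
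\begin{equation}\label{ends}
\|\nu_i-\bar\nu\|+\|\nu_{i'}-\bar\nu\|\le C\Theta_{l,u}/\sqrt T\le Cg .
\end{equation}
Finally, if $L_j=o(T)$, then $(v_j-\delta,v_{j+1}+\delta]\subset(l,u]$. In that case \eqref{sign} for $(v_j-\delta,k]$ and $(k,v_{j+1}+\delta]$, together with \eqref{E2} and \eqref{bis}, yields
\begin{equation}\label{nb}
\ip{\nu_{j-1}-\hat z}{\hat e}\le\gamma+\frac{2d_1\tau}\delta,\qquad
\ip{\nu_{j+1}-\hat z}{\hat e}\ge-\gamma-\frac{2d_2\tau}\delta .
\end{equation}

\medskip\noindent\emph{Step 3: types V and VI.}
Here $g\ge\cS_{l,u}/\sqrt n\ge c\delta/n$. In type VI, \eqref{key} and \eqref{tau} give $(\delta/n)^2\le C\tau=o((\delta/n)^2)$, a contradiction.

In type V, $\tau=o(\delta/n)$. Then \eqref{key} gives both $L_j=o(T)$ and $R\le C\tau n/\delta\to0$. So $g\to0$, and $\hat a$, $\hat b$, $\hat z$ and $\bar\nu$ all tend to $\mu_j$. By \eqref{ends}, $\mu_i=\mu_j=\mu_{i'}$ with $i<j<i'$. The right sides in \eqref{nb} tend to zero, so if $\dim\cH=1$, then $\mu_j$ lies between $\mu_{j-1}$ and $\mu_{j+1}$. Thus $\mu$ has a triple, a contradiction.

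\medskip\noindent\emph{Step 4: types I--IV.}
Now $\mu_i\ne\mu_{i'}$, so $g\ge c$ by \eqref{ends}. As $\tau\to0$, \eqref{key} gives
\begin{equation}\label{short}
L_j\le C\tau T\le C\tau n .
\end{equation}
In type IV this says $\delta=o(\delta)$, a contradiction. In the other three types we extract a tie.

Let $\lambda_s\in[0,\infty]$ be the limit of $|J_s|/T$, where $J_s$ is the part of regime $s$ in $(l,u]$. Then $\lambda_j=0$ by \eqref{short}, and $\min(A_j,B_j)=1$. If $s$ is the first index with $\lambda_s=\infty$, then $J_s$ eventually lies within the first $2|J_s|$ indices of $(l,u]$. Since $\Theta_{l,u}=O(\sqrt T)$, Lemma \ref{det}(a) shows that $\bar\nu\to\mu_s$. The same holds for the last such index. The entries of $\mu$ are distinct, so at most one weight is infinite.

It follows that $\hat a\to a_j$, $\hat b\to b_j$ and $\cS_{l,u}^2/T\to G_j>0$. Also $\|\Theta_{l,u}^{v_s}\|^2/T\to G_s$ whenever $A_s,B_s>0$, and so $G_j=\max_sG_s$ by \eqref{close}. By \eqref{bis}, $\mu_j$ is equidistant from $a_j$ and $b_j$. Thus $\mu$ has a tie at $j$, which is a contradiction in type I.

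By \eqref{nb}, the first inequality in \eqref{order} holds for this tie if $d_1\tau=o(\delta)$, and the second holds if $d_2\tau=o(\delta)$. In type III, \eqref{short} and \eqref{tau} give $L_j\tau\le C\tau^2n=o(\delta)$. The tie then has order $2$, a contradiction.

In type II, \eqref{E3} gives $\tau\le\gamma\sqrt{\delta/n}\,\max(1,\sqrt{n\delta}/d)$. If $d\ge\sqrt{n\delta}$, then \eqref{short} would imply $d\le C\gamma\sqrt{n\delta}$, which is impossible. Hence $d<\sqrt{n\delta}$ and $d\tau\le\gamma\delta$. The tie has order at least $1$, and this last contradiction proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
In each row of the table, $\delta/\kappa_n\to\infty$ implies $f+\log\log n=o(D^2)$, so \eqref{thr} can be satisfied. Take $r\le\gamma$, with $\gamma$ from Lemma \ref{step}. Put $F=M_nf$, after slowing $M_n$ if necessary so that $F=o(\xi_n^2)$.

We check that \eqref{E1}--\eqref{E3} hold with probability tending to one, uniformly in the model. Let $|s-v|\le F$ and $t\ne s$. If $|t-v|\le2F$, then $\|E_t-E_s\|\le3Z(v,F)\sqrt F$. Otherwise $|t-s|\ge|t-v|/2\ge F$, and $\|E_t-E_s\|\le3Y(v,n)\sqrt{|t-s|}$. So \eqref{E1} follows from Lemma \ref{noise} and \eqref{thr}. Condition \eqref{E2} holds if $Z(v,F)\le\gamma\sqrt{M_n}$. Condition \eqref{E3} holds if $Z(v,\sqrt{n\delta})\le\gamma(\delta^3/n)^{1/4}$, and this bound diverges in type II. Only $m+2$ values of $v$ are involved.

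On the resulting event, apply Lemma \ref{step} recursively, starting from $p=0$ and $q=m$. A sub-sample with $p<q$ is cut within $F$ of one of $v_{p+1},\dots,v_q$, and both pieces again satisfy the hypothesis of the lemma. A sub-sample with $p=q$ is not cut. Hence each change point is estimated exactly once, with error at most $F<\delta/2$.
\end{proof}

\section{Proof of Theorem \ref{lower}}\label{sec-lower}

We first put a tie into a strict form.

\begin{lemma}\label{pert}
Suppose that $\mu$ has a tie at $j$. Then there are patterns $\nu$ arbitrarily close to $\mu$, and finite weights with sum one and $\lambda_j=0$, such that the following hold. All quantities are computed from $\nu$, and $z=(a_j+b_j)/2$, $e=(b_j-a_j)/\|b_j-a_j\|$.
\begin{enumerate}
\item[(a)] $G_j>0$, and $G_s<G_j$ whenever $A_s\ne A_j$.
\item[(b)] $\ip{\nu_j-z}{e}=0$ and $\sigma(e)>0$.
\item[(c)] If the original tie satisfies the first inequality in \eqref{order}, then $\ip{\nu_{j-1}-z}{e}<0$. If it satisfies the second, then $\ip{\nu_{j+1}-z}{e}>0$. If it violates the second, then $\lambda_{j+1}=0$.
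\end{enumerate}
\end{lemma}

\begin{proof}
Start from the weights of the tie. For small $\eta>0$, subtract $\eta(b_j-a_j)/2$ from every $\mu_i$ with $i<j$, and add it to every $\mu_i$ with $i>j$. This keeps $z$ and $e$ fixed and multiplies $\sqrt{G_j}$ by $1+\eta$. For $s<j$, the value of $G_s$ for the added step alone is $\eta^2G_j\,(A_s/A_j)(B_j/B_s)$, with $\infty/\infty=1$. This is less than $\eta^2G_j$ if a positive weight lies between the splits $s$ and $j$, and the case $s>j$ is symmetric. Since $\sqrt{G_s}$ is a seminorm of the vector of means, the new pattern has $G_s<G_j$ for all such $s$. Those inequalities in \eqref{order} that held are now strict, and those that failed still fail.

These strict inequalities survive three further small changes. First replace an infinite weight by a large finite one, and normalize. Next move the $j$th entry, which has weight zero, onto the new bisecting hyperplane. Finally, if $\sigma(e)=0$, rotate the whole pattern slightly so that $\sigma(e)>0$; this is possible because $\{\sigma=0\}$ is a proper subspace of $\cH$.

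Only the last claim in (c) remains. If $\nu_{j+1}$ is strictly closer to $a_j$ than to $b_j$ and $\lambda_{j+1}>0$, then moving it to the left group strictly lowers the weighted within-group sum of squares. This contradicts $G_j=\max_sG_s>0$.
\end{proof}

We now construct the models. Until the final proof, $\mu$ has type II--VI and $\kappa_n\le\delta=o(n)$, with $\delta=O(\kappa_n)$ in type II. In types III--VI this implies $f\to\infty$ and $f\le D^2\le\delta$.

In types II--IV, apply Lemma \ref{pert} to a tie of the highest order, and let $p<j<q$ be the indices nearest to $j$ that have positive weight. In type III we suppose that it is the first inequality in \eqref{order} that holds, since the other case is symmetric.

In type V choose $p<q$ with $\mu_p=\mu_q$ and set $j=q$. In type VI choose a triple $p<j<q$. In both cases let $z=\mu_j$ and $\nu=\mu$, and give weight $1/2$ to $p$ and to $q$ and weight zero to all other indices. In type VI, if $\nu_{j+1}-z$ is a positive multiple of $\nu_{j-1}-z$, then $\dim\cH\ge2$, and we move $\nu_{j+1}$ slightly so that it no longer is. We can then choose a unit vector $e$ with $\sigma(e)>0$ such that, as in types III and IV,
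\begin{equation}\label{support}
\ip{\nu_{j-1}-z}{e}<0\quad\text{(types III--VI)},\qquad
\ip{\nu_{j+1}-z}{e}>0\quad\text{(types IV, VI)}.
\end{equation}

Let $K$ and $K'$ be large integers, to be fixed in this order. A regime of weight zero is given length $\delta$, with these exceptions:
\begin{itemize}
\item if its mean appears in \eqref{support} for the type at hand, it has length $K\delta$;
\item $L_j=4\lceil n^{2/3}\rceil$ in type II, and $L_j=\lceil\sqrt{n\delta}\rceil$ in type III.
\end{itemize}
The regimes of positive weight share the other $n-o(n)$ indices in proportion to their weights, up to rounding. We also make vanishing changes to some of the means:
\begin{itemize}
\item in type III, we add $K\sqrt{\delta/n}\,e$ to $\nu_j$;
\item in types V and VI, we change $\nu_p$ and $\nu_q$ by $O(\delta/n)$, so that the average of the means is $z-K'(\delta/n)e$ over $(v_p,v_j]$ and $z+K'(\delta/n)e$ over $(v_j,v_{q+1}]$.
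\end{itemize}
If the fixed perturbations are smaller than $r/2$, these models lie in $\cM_n(\mu,r,\delta)$ for large $n$.

We say that a statement holds \emph{with high probability on} $\cB_n(x)$ if, outside an event whose probability tends to zero, it holds for every threshold that gives $\hat m=m$ and errors at most $x$. For such a threshold, the \emph{critical cut} is whichever of $\hat v_{p+1},\dots,\hat v_q$ is made first. We denote it by $k=\hat v_s$ and its sub-sample by $(l,u]$, and use the notation introduced before Lemma \ref{det}.

\begin{lemma}\label{crit}
With high probability on $\cB_n(\delta/4)$, we have $(l,u]=(0,n]$ in types II--IV, while in types V and VI we have $(l,u]=(\hat v_p,\hat v_{q+1}]$ and $\cS_{l,u}\le CD$.
\end{lemma}

\begin{proof}
In types II--IV, Lemma \ref{noise} shows that $\|\cS_{0,n}^t\|^2/n\to G_i$ in probability, uniformly over $|t-v_i|\le\delta/4$. By Lemma \ref{pert}(a), the very first cut is then one of $\hat v_{p+1},\dots,\hat v_q$.

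In types V and VI, $l=\hat v_i$ for some $i\le p$, and $u=\hat v_{i'}$ for some $i'\ge q+1$. Both sides of the cut have length $n/2+O(\delta)$. Since $\max_{0\le t\le n}\|E_t\|=O_P(\sqrt n)=o_P(\delta)$, both $\hat a$ and $\hat b$ equal $z+O(\delta/n)$, and so $\cS_{l,u}\le CD$. If $i<p$, then $I=(v_p-\lceil\delta/2\rceil,v_p]$ lies within the first $O(\delta)$ indices of $(l,u]$. Lemma \ref{det}(a) would give $\|\bar X_I-z\|\le C\sqrt{\delta/n}\to0$, whereas $\bar X_I\to\nu_{p-1}\ne z$ in probability. Hence $i=p$, and likewise $i'=q+1$.
\end{proof}

Fix $x>0$. Let $N=\lceil n^{2/3}\rceil$ in type II, and $N=\min(\lceil xf\rceil,\lfloor\delta/4\rfloor)\asymp f$ in types III--VI. In all cases $N\to\infty$ and $L_j\ge4N$. Put $\cB_n^*=\cB_n(\min(N,\delta/4))$.

\begin{lemma}\label{where}
The constants $K$ and $K'$ can be chosen, independently of $x$, so that the following holds with high probability on $\cB_n^*$. The critical cut is within $N$ of $v_j$ in types III and V, within $N$ of $v_j$ or $v_{j+1}$ in types IV and VI, and within $C\sqrt N$ of $v_j$ or $v_{j+1}$ in type II. Moreover,
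\begin{equation}\label{flat}
\|\hat z-z\|+\|\hat e-e\|=o(1),\qquad |\ip{\nu_j-\hat z}{\hat e}|\le C/\sqrt N .
\end{equation}
\end{lemma}

\begin{proof}
Constants $c_0$ and $C_0$ do not depend on $K$, $K'$ or $x$, and all bounds are meant for large $n$ and with high probability on $\cB_n^*$.

In types II--IV, $k-v_j=O(L_j)$ and every regime has length $\lambda_in+O(L_j)$. The noise in $\hat a$ and $\hat b$ is $O_P(n^{-1/2})=o_P(L_j/n)$. Therefore
\begin{equation}\label{c1}
\|\hat z-z\|+\|\hat e-e\|\le CL_j/n .
\end{equation}
Since $L_j/n\asymp N^{-1/2}$ in these types, \eqref{flat} follows from Lemma \ref{pert}(b). In type II, each of $v_{p+1},\dots,v_q$ is within $m\delta=O(\sqrt N)$ of $v_j$ or $v_{j+1}$, so that case is complete. In type III we have $K\delta=o(L_j)$, so \eqref{c1} holds with $C=C_0$, and the shifted mean satisfies
\begin{equation}\label{c2}
\ip{\nu_j-\hat z}{\hat e}\ge(K/2-C_0)\sqrt{\delta/n}.
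\end{equation}
In types V and VI, $l$ and $u$ are within $N=O(\delta^2/n)=o(\delta)$ of $v_p$ and $v_{q+1}$ by Lemma \ref{crit}, and $|k-v_j|\le C_0K\delta$. Hence
\[
\|\hat a-z+K'(\delta/n)e\|+\|\hat b-z-K'(\delta/n)e\|\le C_0K\delta/n ,
\]
so that $\|\hat z-z\|=o(1)$ and $\|\hat e-e\|\le C_0K/K'$. If $K'/K$ is large, then in all of types III--VI the inequalities \eqref{support} hold for $\hat z$ and $\hat e$, with a margin $c_0>0$.

Suppose that $s<j$. Then $(k,v_j]$ contains at least $(K-1)\delta$ indices of regime $j-1$ and at most $m\delta$ others, and its error sum is $o_P(\delta)$. So $Q((k,v_j])\le-c_0(K-1)\delta+C_0\delta$. For large $K$ this contradicts \eqref{sign}. In types IV and VI the case $s>j+1$ is excluded in the same way. In type V we have $s\le q=j$ by definition. In type III, suppose that $s>j$. Then $(v_j,k]$ contains at least $L_j/2$ indices of regime $j$ and at most $m\delta$ others, and its error sum is $O_P(\sqrt{L_j})=o_P(\delta)$. By \eqref{c2},
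\[
Q((v_j,k])\ge(K/2-C_0)\delta/2-C_0\delta>0
\]
for large $K$, again contradicting \eqref{sign}. This proves the claims about the position of $k$.

It remains to prove \eqref{flat} in types V and VI. All but $O(N)$ of the indices between $v_j$ and $k$ now have mean $z$, because $\nu_j=z$ in type VI. Thus
\[
(k-l)(\hat a-z)=-(v_j-v_p)K'(\delta/n)e+O(N)+O_P(\sqrt n).
\]
As $(v_j-v_p)/(k-l)=1+O(\delta/n)$ and $N=O(\delta^2/n)$, we get
\[
\hat a=z-K'(\delta/n)e+O(\delta^2/n^2)+O_P(n^{-1/2}),
\]
and the same holds for $\hat b$ with $-e$ in place of $e$. So $\|\hat e-e\|=o(1)$. In type V, $\|\nu_j-\hat z\|\le C\delta/n$. In type VI, $n^{-1/2}=o(\delta^2/n^2)$, and so $\|\nu_j-\hat z\|\le C\delta^2/n^2$. Each of these bounds is $Cf^{-1/2}$.
\end{proof}

\begin{lemma}\label{fail}
For every $x>0$, $\limsup\Pr(\cB_n^*)<1$.
\end{lemma}

\begin{proof}
For $y>0$, let $\mathcal F_n$ be the event that
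\[
\max_{|t-v_j|\le N}\ip{E_{v_j+2N}-E_t}{e}<-y\sqrt N\quad\text{and}\quad
\min_{|t-v_{j+1}|\le N}\ip{E_t-E_{v_{j+1}-2N}}{e}>y\sqrt N .
\]
Since $L_j\ge4N$, the two conditions involve disjoint blocks of $3N$ errors. By \eqref{BN}, replacing these errors by the independent variables $h(w_i)$ changes the partial sums by $o_P(\sqrt N)$. With $W$ a standard Brownian motion, Donsker's theorem gives
\[
\liminf\Pr(\mathcal F_n)\ge\Pr\Bigl(\max_{0\le t\le2}\sigma(e)\bigl(W(3)-W(t)\bigr)<-y\Bigr)^2>0 .
\]
Consider $\cB_n^*\cap\mathcal F_n$, and suppose that the conclusions of Lemma \ref{where} hold with $k$ near $v_j$. We bound $Q((k,v_j+2N])$. By \eqref{flat}, the means from regime $j$ contribute at most $C\sqrt N$. The other means contribute at most zero in types III--VI, by \eqref{support}. In type II there are $O(\sqrt N)$ of them, so they contribute at most $C\sqrt N$. The errors contribute at most $-y\sqrt N+o_P(\sqrt N)$, by Lemma \ref{noise} and $\|\hat e-e\|=o(1)$. For large $y$ the total is negative, contrary to \eqref{sign}. If $k$ is near $v_{j+1}$, the same argument makes $Q((v_{j+1}-2N,k])$ positive, which also contradicts \eqref{sign}. Hence $\Pr(\cB_n^*\cap\mathcal F_n)\to0$.
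\end{proof}

The last lemma says that a threshold which gets the number of changes right must also locate them accurately.

\begin{lemma}\label{acc}
In types III--VI there is a constant $C$ such that $\Pr(\cB_n(\delta/4)\setminus\cB_n(CD^2))\to0$.
\end{lemma}

\begin{proof}
We first show that $\xi\le CD$ with high probability on $\cB_n(\delta/4)$. In types V and VI this follows from Lemma \ref{crit}, because $\xi<\cS_{l,u}$. In types III and IV some regime $i$ with $0<i<m$ has length $\delta$: take $i=j$ in type IV, and $i=j+1$ in type III, by Lemma \ref{pert}(c). One of the cuts $\hat v_i$, $\hat v_{i+1}$ is made on a sub-sample that has the other as an endpoint, so for this cut $T\le3\delta/2$. Each of its sides has length at least $\delta/2$ and endpoints within $\delta/4$ of some of $v_0,\dots,v_{m+1}$. The average error on each side therefore has norm at most $4\max_tZ(v_t,\delta)/\sqrt\delta=o_P(1)$. Thus $g\le C$, and \eqref{basic} gives $\xi\le C\sqrt\delta$.

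Now suppose that $\hat v_i=v_i-d$ for some $i$, where $D^2\le d\le\delta/4$. The sub-sample $(\hat v_i,\hat v_{i+1}]$ is not cut, and it starts with $I=(v_i-d,v_i]$ followed by $I'=(v_i,v_i+d]$. By Lemma \ref{det}(a),
\[
\|\nu_i-\nu_{i-1}\|-2Z(v_i,D^2)/D\le\|\bar X_I-\bar X_{I'}\|\le4\xi\sqrt{2/d}.
\]
Since $D\to\infty$, we get $d\le C\xi^2\le CD^2$. The case $\hat v_i=v_i+d$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
In part (c) we have $f=o(\delta)$, so $\cB_n(xf)\subset\cB_n^*$ for large $n$, and Lemma \ref{fail} applies.

In parts (a) and (b) we may increase $\delta$, since this shrinks the class of models and enlarges the event $\cB_n(\delta/4)$. For (a), take $\delta=\lceil K_0\kappa_n\rceil$ with a constant $K_0\ge1$. In type II, $\cB_n(\delta/4)=\cB_n^*$ for large $n$. In types III--VI we now have $D^2\asymp f$, so Lemma \ref{acc} gives $\Pr(\cB_n(\delta/4)\setminus\cB_n^*)\to0$ when $x$ is large enough. In both cases Lemma \ref{fail} completes the proof.

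For (b), we may assume that $\delta\to\infty$. Take $\nu=\mu$, and give every regime but the last the length $\delta$. On $\cB_n(\delta/4)$ the cut $\hat v_1$ has $T\le5\delta/4$, so $\xi\le C\sqrt\delta$ with high probability, as in Lemma \ref{acc}. The sub-sample $(\hat v_m,n]$ is not cut. However, uniformly over $0\le l\le(m+1)\delta$ and $1\le d\le\sqrt n$, we have $\bar X_{(l,n-d]}=\mu_m+O_P(n^{-1/2})$, and hence
\[
\|\cS_{l,n}^{n-d}\|=(1+o(1))\frac{\|E_n-E_{n-d}\|}{\sqrt d}+o_P(1).
\]
The theorem of \cite{DE} implies that the partial sums $U_d$ of independent, identically distributed variables with mean zero, variance one and finite third moment satisfy $\max_{d\le t}U_d/\sqrt{2d\log\log t}\to1$ in probability. Apply this to $\ip{h(w_i)}{e}/\sigma(e)$, where $e$ is a unit vector with $\sigma(e)>0$, and use \eqref{BN}. We obtain $\cS_{\hat v_m,n}\ge c\sqrt{\log\log n}>\xi$ with high probability on $\cB_n(\delta/4)$. This contradiction shows that $\Pr(\cB_n(\delta/4))\to0$.
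\end{proof}

\end{document}
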